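# Isomorphism of Hierarchical State Machines, with and without Scopes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hierarchical State Machines, Scope-dependent Properties, String Isomorphism, Grammar Compression.

## Abstract

Two hierarchical state machines (HSMs) may describe the same system while dividing it into modules in unrelated ways. We study the problem of deciding whether the reachable parts of their flat Kripke structures are isomorphic. For the usual single-entry machines, with no bound on the number of exits or the size of the modules, we prove that this problem is polynomial-time Turing equivalent to Luks's String Isomorphism problem. It can therefore be solved in time quasipolynomial in the size of the machines, although the flat structures may be exponentially large. The same holds for restricted scope-dependent machines, in which no proposition labels both a box and one of its descendants. Without this restriction the problem is PSPACE-complete.

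## 1 Introduction

A *hierarchical state machine* (HSM) is a finite state machine in which some vertices, called boxes, stand for other machines [2]. Replacing the boxes recursively gives a *flat* Kripke structure, which may be exponentially larger. In a *scope-dependent* HSM (SHSM), boxes carry atomic propositions that hold throughout their expansion. An SHSM is *restricted* if a proposition declared on a box is never declared again below it. Restricted SHSMs can be exponentially more succinct than HSMs, and general SHSMs than restricted ones [10]. Napoli and Parente [17] give graded-CTL model-checking algorithms for these models, in order to turn counterexamples into test cases.

Their reduction from SHSMs to HSMs replaces one hierarchy by another with an isomorphic flat structure. A designer does the same when extracting a module or moving a proposition into a scope. Such a change preserves all graded-CTL properties, and test suites carry over with their state and transition coverage. We ask whether the change can be checked without flattening: *given two hierarchical descriptions, are their reachable flat structures isomorphic?*

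The difficulty is that an isomorphism need not respect the modules. For example, a long chain *Send, Wait, Send, …, Wait, Send* can be built by repeatedly doubling a module *(Send, Wait)*, or by doubling *(Wait, Send)*. No module of one description corresponds to a module of the other. With several exits, the links of such a chain can also have large symmetry groups, and the way one link is matched constrains the next.

Equivalence problems for succinct systems are usually hard. Bisimilarity of hierarchical graphs is PSPACE-hard [4], and so is isomorphism of graphs given by circuits [5]. Language equivalence of HSMs is studied in [1]. The closest positive result is due to Lohrey, Maneth and Peternek [13]: isomorphism of unordered *trees* given by linear straight-line grammars is in P. This extends the equality test for compressed words [16, 19]. Group-theoretic algorithms are known for nested objects and for graphs of small treewidth [18, 20, 21], but they require either that isomorphisms respect the given nesting or that the graph be explicit. For HSMs we know of no published bound better than the exponential one obtained by flattening.

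We determine the complexity of the problem for all three models, always comparing reachable parts of single-entry machines.

- For HSMs and restricted SHSMs it is polynomial-time Turing equivalent to String Isomorphism. By Babai's theorem [3], inputs of size $n$ can be decided in time $\exp((\log n)^{O(1)})$.
- For general SHSMs it is PSPACE-complete, even without exits.
- If $\rho$ propositions violate the restriction, time $2^{O(\rho)}\exp((\log n)^{O(1)})$ suffices. Under the Exponential Time Hypothesis (ETH), $2^{O(\rho)}$ cannot be replaced by $2^{o(\rho)}$.

Thus the first of the two succinctness gaps of [10] costs nothing for isomorphism, while the second leads to PSPACE-hardness.

Our algorithm replaces the hierarchy by the dominator tree, which every isomorphism preserves. We compress this tree, together with the transitions routed along it, by adapting a construction for tree grammars [14]. The main step is then an equality test for compressed words in which the connections between adjacent letters may be permuted. It uses locally consistent parsing, in the style of [9, 16], and a periodicity argument modeled on the local criterion for regular point systems [6].

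Section 2 recalls the tools on groups and compressed words, and Section 3 defines the machines. Section 4 contains the algorithm and the lower bounds. Section 5 discusses what remains open.

## 2 String Isomorphism and Compressed Words

We write $[d]=\{1,\dots,d\}$ and $S_d$ for its symmetric group, and regard $S_k$ as a subgroup of $S_d$ when $k\le d$. Maps are composed from right to left. A *coset* is the empty set or a set $fG$, where $G$ is a permutation group on a finite set $\Omega$ and $f:\Omega\to\Omega'$ is a bijection. It is represented by $f$ and generators of $G$. In polynomial time one can reduce the number of generators to $|\Omega|^2$ and compute the chain of pointwise stabilizers with transversals [15]. We keep all generating sets reduced.

**String Isomorphism** (SI) is the following problem: given generators of $G\le S_d$ and sets $X,Y\subseteq[d]$, is there $g\in G$ with $g(X)=Y$? We call $d$ the *degree* of the instance. SI is equivalent to Coset Intersection, and Graph Isomorphism reduces to it [15].

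**Theorem 1 ([3]).** *SI can be solved in time $\exp((\log d)^{O(1)})$.*

**Theorem 2 (see [15]).** *Given a coset $C$ of bijections $\Omega\to\Omega'$ and relations $W\subseteq\Omega^2$, $W'\subseteq\Omega'^2$, the coset $\{g\in C:g(W)=W'\}$ can be computed in polynomial time with SI queries of degree polynomial in $|\Omega|$.*

Indeed, emptiness is one query for the action on pairs. Prescribing the images of the points one at a time then yields a representative and the transversals of a stabilizer chain.

A *straight-line program* (SLP) is an acyclic context-free grammar with one rule per variable, so each variable derives one word, its *value*. We use the following standard polynomial-time operations on a value [12]:

- computing its length, also with weighted letters;
- constructing an SLP for the factor between two given positions;
- for $\ell$ in unary, listing the distinct factors of length $\ell$ and, for any subset of that list, counting the occurrences and locating the $i$-th one.

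## 3 Scope-dependent Hierarchical State Machines

We use the model of [10, 17].

**Definition 1.** An *SHSM* over a set $AP$ of propositions is a tuple $\mathcal M=(M_1,\dots,M_h)$ of machines with disjoint vertex sets. Machine $M_j$ has:

- a finite set $V_j$ of vertices, divided into *nodes* and *boxes*;
- an initial node $in_j$ and a set $\mathrm{OUT}_j$ of exit nodes;
- a label $\mathrm{true}(u)\subseteq AP$ for each vertex $u$;
- an index $\mathit{expn}(b)\in[j-1]$ for each box $b$;
- edges $(u,v)$ with $u$ a node, and edges $((b,z),v)$ with $b$ a box and $z\in\mathrm{OUT}_{\mathit{expn}(b)}$, where $u,b,v\in V_j$.

The *descendants* of a box $b$ are the vertices of $M_{\mathit{expn}(b)}$ and their descendants. A proposition is *repeated* if it labels both a box and one of its descendants. The SHSM is *restricted* if no proposition is repeated. It is an *HSM* if all boxes have empty labels.

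**Semantics.** The flat structure $\mathcal M_j^F$ has a state $\langle u\rangle$, labeled $\mathrm{true}(u)$, for each node $u\in V_j$. For each box $b\in V_j$ and each state $\langle\beta\rangle$ of $\mathcal M^F_{\mathit{expn}(b)}$ it has a state $\langle b\beta\rangle$, whose label is that of $\langle\beta\rangle$ together with $\mathrm{true}(b)$. These states *inherit* the transitions of $\mathcal M^F_{\mathit{expn}(b)}$.

In addition, each edge $(u,v)$ or $((b,z),v)$ of $M_j$ *generates* a transition from $\langle u\rangle$ or $\langle bz\rangle$, respectively. Its target is $\langle v\rangle$ if $v$ is a node, and $\langle v\,in_{\mathit{expn}(v)}\rangle$ otherwise. The initial state is $\langle in_j\rangle$. We write $\mathcal K(\mathcal M)$ for the part of $\mathcal M_h^F$ reachable from its initial state.

If a sequence $\alpha$ of nested boxes leads to $M_i$, the states $\langle\alpha\beta\rangle$ form a *copy* of $\mathcal M_i^F$, with *entry* $\langle\alpha\,in_i\rangle$. The whole structure also counts as a copy. Transitions enter a copy only at its entry and leave it only from its exits. The copies containing a given state are nested and belong to different machines.

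Our algorithms do not need every state to have a successor. The structures in our lower bounds do have this property.

**Succinctness.** The *size* of $\mathcal M$ is the length of its encoding. An SHSM of size $n$ has at most $2^n$ flat states. Its *width* is the largest total number of vertices and edges in a sequence of machines, each having a box that expands into the next. The width is at most $n$. We do not assume that it is bounded.

## 4 Isomorphism Problem

The **isomorphism problem** asks, given $\mathcal M$ and $\mathcal M'$, whether some bijection between $\mathcal K(\mathcal M)$ and $\mathcal K(\mathcal M')$ preserves the initial state, the labels and the transitions in both directions. We first treat HSMs and then add scopes. Throughout, *efficiently* means in polynomial time with an oracle for SI.

### Normal form

We apply three polynomial-time steps to each input.

1. For $j=1,\dots,h$, delete the vertices of $M_j$ that cannot be reached from $in_j$ along the remaining edges, and all edges of any machine that mention them. Since copies are entered only at their entries, this replaces each $\mathcal M_j^F$ by its reachable part.
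2. Delete every edge $((b,z),b)$ for which $(z,in_{\mathit{expn}(b)})$ is an edge of $M_{\mathit{expn}(b)}$. This is the only way in which a transition can be generated twice.
3. Subdivide every edge by a new node, labeled with a fresh proposition $\#$.

The new flat structure is $\mathcal K(\mathcal M)$ with every transition subdivided, so the answer is unchanged. We call the result *normal*. In a normal HSM all states are reachable, there are no self-loops, and each transition is generated by one edge in one copy. Moreover, a transition with both ends in the copy of a box is inherited by that copy.

Let $w$ bound the widths of the two normal inputs. Normalization at most triples the width.

### Dominator trees

A state $x$ *dominates* $y$ if every path from the initial state to $y$ contains $x$. Dominance is the ancestor relation of a rooted tree. Let $T_j$ be this tree for $\mathcal M_j^F$.

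Dominance between two given states can be tested in polynomial time. Give private machines to the at most $2h$ copies containing $x$ or $y$, delete the edges leaving $x$, and use step 1 to see whether $y\neq x$ is still reachable.

Let $Q_j$ be the closure of $\{\langle in_j\rangle\}\cup\{\langle z\rangle:z\in\mathrm{OUT}_j\}$ under lowest common ancestors in $T_j$. Then $|Q_j|\le 2w$. For a set $U$ of states we write $bU=\{\langle b\beta\rangle:\langle\beta\rangle\in U\}$.

**Claim 1.** *Let $b$ be a box of $M_j$ expanding into $M_i$, and let $B$ be its copy.*

*(a) The map $\langle\beta\rangle\mapsto\langle b\beta\rangle$ embeds $T_i$ into $T_j$, preserving parents.*

*(b) If a state outside $B$ has its parent in $B$, that parent lies in $bQ_i$.*

*(c) $Q_j\cap B\subseteq bQ_i$.*

*Proof.* (a) Let $e$ be the entry of $B$ and let $x\in B$. Every path from the initial state to $x$ ends with a path inside $B$ starting at $e$. Some path to $e$ meets $B$ only at $e$. Hence the dominators of $x$ in $B$ are exactly those it has in $\mathcal M_i^F$. A dominator of $x$ outside $B$ dominates $e$, since every path to $e$ extends to $x$ inside $B$. So the parent of each $x\ne e$ is unchanged.

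(b) Let $y\notin B$ have parent $x\in B$. Let $Z$ be the set of exits of $B$ from which $y$ can be reached without visiting $B$ again. Every path from the initial state to $y$ meets $B$, and leaves it for the last time from $Z$. Thus $Z$ is nonempty, and its lowest common ancestor $q\in bQ_i$ dominates $y$. Every path to a member of $Z$ extends to $y$ outside $B$, so it contains $x$. Therefore $x$ dominates $q$. As $x$ is the parent of $y$, we get $x=q$.

(c) Each $q\in Q_j$ is the lowest common ancestor of two states outside $B$. If $q\in B$, the tree paths from $q$ to these states leave $B$ at members of $bQ_i$, by (b). The state $q$ is the lowest common ancestor of those members. ∎

By (a) and induction, every copy is connected in $T_j$. The *route* of a transition is the tree path between its ends. Let $\partial(v)$ be the set of transitions whose routes use the tree edge above $v$. For the root this set is empty. The *name* of a state other than the root is the last vertex in its sequence that is not an initial node.

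**Claim 2.** *At most $w$ routes visit a state $v$. Their transitions are generated by distinct edges, in copies containing $v$. Also, $v$ has at most $w$ children, and they have distinct names.*

*Proof.* A transition generated in a copy has both ends there, so its route stays in that copy. This gives the first two assertions.

Let $y$ be a child of $v$ with name $u$, and let $\alpha$ be the sequence preceding $u$ in $y$. Then $y$ belongs to the copy determined by $\alpha$ and is not its entry, so $v$ belongs to this copy too. Only one copy of the machine of $u$ contains $v$. Hence $u$ determines $\alpha$ and $y$, and there are at most $w$ choices for $u$. ∎

### Terms

We now record the routes as labels of the tree. A *tile* of rank $r\le w$ consists of a set of propositions, numbers $k_0,\dots,k_r\le w$, and a binary relation, its *wiring*, on

$$\Omega=\{\bullet\}\cup\{(i,p):0\le i\le r,\ p\in[k_i]\}.$$

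The pairs $(i,p)$ are *ports*. Side $0$ faces the parent, and side $i\ge1$ faces the $i$-th child.

An isomorphism between tiles with equal propositions and rank consists of a permutation $\pi$ of the sides, with $\pi(0)=0$ and $k'_{\pi(i)}=k_i$, and permutations $g_i\in S_{k_i}$. We require that the map fixing $\bullet$ and sending $(i,p)$ to $(\pi(i),g_i(p))$ carry one wiring onto the other.

A *term* is an ordered tree of tiles in which the two sides of each tree edge have equally many ports. Its size is its number of tiles. For terms $s=a(s_1,\dots,s_r)$ and $s'=a'(s'_1,\dots,s'_{r'})$, define $J(s,s')$ recursively as the set of all $g_0$ occurring in a tile isomorphism $a\to a'$ with

$$g_i\in J(s_i,s'_{\pi(i)})\qquad(1\le i\le r).$$

By induction, $J(s,s)$ is a group, $J(s',s)=J(s,s')^{-1}$, and $J(s',s'')J(s,s')\subseteq J(s,s'')$. The set $J(s,s')$ is empty when the sizes differ.

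We turn $T_j$ into a term $t_j$. Fix an order on the vertices and edges of $\mathcal M$ in which lower-numbered machines come first. Order children by name, and number each $\partial(v)$ in the order of the generating edges. The tile of $v$ carries the label of $v$. Its ports are $\partial(v)$ on side $0$ and $\partial(v_i)$ on the side of the child $v_i$. A route visiting $v$ contributes to the wiring:

- $(\bullet,p)$, if it starts at $v$ and leaves through port $p$;
- $(p,\bullet)$, if it arrives through $p$ and ends at $v$;
- both $(p,p')$ and $(p',p)$, if it passes through the ports $p$ and $p'$.

**Claim 3.** *Two normal HSMs with top-level terms $t,t'$ have isomorphic flat structures if and only if $J(t,t')\ne\emptyset$.*

*Proof.* An isomorphism preserves dominance, and hence routes. It therefore induces the required tile isomorphisms.

Conversely, unfolding the definition of $J$ gives a label-preserving isomorphism of the rooted trees. It also gives one bijection of ports for each tree edge, and these bijections preserve all wirings. The transitions are exactly the pairs of states obtained by starting at a pair $(\bullet,p)$ and following the wirings across tree edges until a pair $(p',\bullet)$ is reached. So transitions are preserved in both directions. ∎

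A *context* is a term with one hole $\square$. A *term program* is an acyclic system of equations defining terms and contexts from tiles by substitution.

**Claim 4.** *A term program for $t_h$ can be computed in polynomial time.*

*Proof.* Call the components of $T_j-Q_j$ the *fragments* of $T_j$. Each hangs below a member of $Q_j$, so there are at most $2w^2$. Since $Q_j$ is closed under lowest common ancestors, at most one member of $Q_j$ hangs directly below a fragment $F$. Hence the portion $C_F$ of $t_j$ on $F$ is a term or a context.

For a context $C$, define $C^{+k}$ by changing each tile on the path from the root to the hole. Add $k$ last ports on side $0$ and $k$ last ports on the side toward the hole, and wire them to each other in order, in both directions. For a term put $C^{+0}=C$.

Partition $T_j$ into the following connected *parts*:

- the single states $\langle u\rangle$, for nodes $u$ of $M_j$;
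- for each box $b$ of $M_j$, the single states of $bQ_{\mathit{expn}(b)}$;
- for each such box, the sets $bF$, where $F$ is a fragment of $T_{\mathit{expn}(b)}$.

There are polynomially many parts. By Claim 1(c), each member of $Q_j$ is a part of one of the first two kinds. So every fragment of $T_j$ is a union of parts.

Consider a part $bF$. By Claim 1(a,b), it is attached to the rest of $T_j$ only at its top and, if $F$ has a hole, at that hole. Transitions inherited by $b$ keep their routes. Any other route visiting $bF$ belongs to a transition generated by an edge of $M_j$. Such a transition has no end in $bF$, since $F$ contains no entry or exit. Its route therefore runs along the whole path between the top and the hole. These transitions come last on each side along that path, always in the same order. Thus the portion of $t_j$ on $bF$ is $C_F^{+k}$, where $k$ is their number.

We compute these data for $j=1,\dots,h$, representing each part by its top state. Dominance tests give the tree of parts, and from it $Q_j$ and the fragments. By Claim 2 they also give the numbers $k$ and the tiles of the single states, whose children are tops of parts. We obtain polynomial-size expressions for $t_j$ and for its fragments, built from tiles and from objects $C_F^{+k}$ of lower machines.

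An expression for $C_F^{+k}$ follows from the one for $C_F$ by adding $k$ ports to the constituents on the path to the hole, using $(C^{+k'})^{+k}=C^{+(k'+k)}$. Introduce one variable for each pair $(F,k)$ needed to expand $t_h$. Each denotes a portion of $t_h$, so $k\le w$ by Claim 2. The program therefore has polynomial size. ∎

### Comparing words

We next solve the problem along a single path. A *port alphabet* is a set of letters with sets $I(x,y)\subseteq S_w\times S_w$ such that

$$(1,1)\in I(x,x),\qquad I(y,x)=I(x,y)^{-1},\qquad I(y,z)\,I(x,y)\subseteq I(x,z).$$

These sets are cosets, and we assume that their table is given. An *isomorphism* from $u=x_1\cdots x_N$ to $v=y_1\cdots y_N$ is a tuple $(g_0,\dots,g_N)$ with $(g_{i-1},g_i)\in I(x_i,y_i)$ for all $i$. Let $I(u,v)$ be the set of the resulting pairs $(g_0,g_N)$. It is empty if the lengths differ. With these sets, any collection of nonempty words is again a port alphabet.

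Write $C;C'$ for the set of pairs $(f,g)$ such that $(f,e)\in C$ and $(e,g)\in C'$ for some $e$. If $|u|=|v|$, then

$$I(uu',vv')=I(u,v)\,;\,I(u',v').\tag{1}$$

We can compute $C;C'$ efficiently by Theorem 2. Let $C\times C'$ act on four copies of $[w]$, select the elements preserving the identity matching between the two middle copies, and restrict to the outer copies. In particular, explicit words can be compared letter by letter.

Put $L=w^2+1$. A *window* is a factor of length $L$. A *change* is an occurrence of a factor of length $L+1$ whose two windows are not isomorphic.

We show that a long word without changes is isomorphic to a power of one letter, provided that this letter may be twisted. For a letter $x$ and $a\in S_w$, introduce a letter $x[a]$, with $x[1]=x$, and set

$$I(x[a],y[b])=(1,b)^{-1}\,I(x,y)\,(1,a).$$

The three axioms still hold.

**Claim 5.** *Let $u=x_1\cdots x_N$ have no change, with $N>L$. Let $(g_0,\dots,g_L)$ be an isomorphism from its first window to its second, and put $c=x_1[g_0]$. Then $c^N$ is isomorphic to $u$.*

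*Proof.* Put $f_0=1$ and $f_i=g_{i-1}\cdots g_0$. Multiplying the pairs $(g_{k-1},g_k)\in I(x_k,x_{k+1})$ for $k<i$ gives

$$(f_{i-1},f_ig_0^{-1})\in I(x_1,x_i)\qquad(1\le i\le L).$$

Hence $(f_{i-1},f_i)\in I(c,x_i)$. So the first window, and therefore every window, is isomorphic to $c^L$.

Let $\Lambda_0=S_w$, and let $\Lambda_m$ be the group of last components of automorphisms of $c^m$. Then

$$\Lambda_{m+1}=\{b:(a,b)\in I(c,c)\text{ for some }a\in\Lambda_m\}.$$

This chain of subgroups is decreasing, and it is constant from its first repetition on. Since $|S_w|\le2^{w^2}$, we have $\Lambda_m=\Lambda_{L-1}$ for all $m\ge L-1$.

Now let $L\le m<N$, and suppose that $(f_0,\dots,f_m)$ is any isomorphism from $c^m$ to $x_1\cdots x_m$. Choose an isomorphism $(e_{m+1-L},\dots,e_{m+1})$ from $c^L$ to the window ending at $x_{m+1}$. On the overlap, the permutations $f_i^{-1}e_i$ form an automorphism of $c^{L-1}$. Thus

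$$f_m^{-1}e_m\in\Lambda_{L-1}=\Lambda_m.$$

So $c^m$ has an automorphism $(a_0,\dots,a_m)$ with $f_ma_m=e_m$. Then $(f_0a_0,\dots,f_ma_m,e_{m+1})$ is an isomorphism from $c^{m+1}$ to $x_1\cdots x_{m+1}$. The claim follows by induction. ∎

**Claim 6.** *Given SLPs for $u$ and $v$, one can compute $I(u,v)$ with an SI oracle in time polynomial in the input size, $w$, and the number of changes of $u$.*

*Proof.* Assume $|u|=|v|$. Locate the changes of $u$, split $u$ after the first letter of each, and split $v$ at the same positions. By (1), it suffices to treat a word $u$ without changes.

If its length $N$ is at most $L$, compare letter by letter. Otherwise compute the letter $c$ of Claim 5. For each value $z$ of a variable of either SLP, compute $I(c^{|z|},z)$ bottom-up using (1). Choose $f\in I(c^N,u)$, which exists by Claim 5. Then $I(u,v)=I(c^N,v)f^{-1}$. ∎

**Claim 7.** *Given SLPs for arbitrary nonempty words $u$ and $v$, one can compute $I(u,v)$ efficiently.*

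*Proof.* We keep both words in one grammar with rules $A\to B\,m\,C$. Here $m$ is an explicit word, and the variables $B,C$ may be absent. Empty values are allowed. The algorithm works in rounds.

In a round, list the windows of all values and number their isomorphism classes $1,\dots,K$. For a factor $z$ of a value, let $\tau_i$ be the number of the window starting at its $i$-th letter. We say that $z$ has a *cut* before letter $i$ if

$$2\le i\le|z|-L\qquad\text{and}\qquad\tau_{i-1}>\tau_i\le\tau_{i+1}.$$

This depends only on the $L+2$ letters in positions $i-1,\dots,i+L$, so cuts can be counted and located. No two cuts are adjacent.

If $z$ has cuts, they divide it into *pieces* $p,z_1,\dots,z_k,s$. Let $\Phi(z)$ be the word with the $k$ letters $z_1,\dots,z_k$. If $z$ has no cut, let $\Phi(z)$ be empty. In both cases $|\Phi(z)|\le|z|/2$.

In a word without cuts, the sequence $\tau$ is first nondecreasing and then strictly decreasing. Such a word has at most $2K$ changes, so Claim 6 compares it efficiently with any compressed word. This applies to every piece, because a cut of a piece would be a cut of the whole word.

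If $u$ has no cut, we finish by Claim 6. Isomorphic words have the same sequence $\tau$, so we return $\emptyset$ if $u$ and $v$ have different numbers of cuts. Otherwise let $p,s$ and $p',s'$ be their outer pieces. Then

$$I(u,v)=I(p,p')\,;\,I(\Phi(u),\Phi(v))\,;\,I(s,s'),\tag{2}$$

where the middle factor is omitted if there is only one cut. Indeed, an isomorphism forces the cuts to be at the same positions and restricts to the pieces. Conversely, isomorphisms of pieces that agree at their boundaries can be concatenated.

The next round computes the middle factor, so we need a grammar for it. Consider a rule $A\to B\,m\,C$, with values $z_A=z_B\,m\,z_C$. The cuts of $z_B$ form an initial segment of the cuts of $z_A$, and those of $z_C$ form a final segment. Every other cut has its position between $|z_B|-L+1$ and $|z_B|+|m|+1$. Therefore

$$\Phi(z_A)=\Phi(z_B)\,m'\,\Phi(z_C),\qquad |m'|\le|m|+L+2.$$

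Locate the pieces in $m'$, introduce a symbol for each, and use the rule $A\to B\,m'\,C$. Compute the table for all new symbols by Claim 6. The next round needs only this grammar and this table.

There are at most $1+\log_2|u|$ rounds. The number of variables never changes, and each rule grows by at most $L+2$ per round. Hence all grammars, tables and numbers $K$ are polynomially bounded in the original input and $w$. ∎

### Comparing terms

We reduce terms to words along heavy paths. A child is *heavy* if its subterm has more than half the size of its parent's subterm. Each vertex has at most one heavy child, and isomorphisms preserve heavy children.

For a term $s$, follow heavy children from the root as long as possible. Let $H(s)$ be the word with one letter for each vertex visited. The letter consists of the tile and its argument terms, with a hole in place of the heavy child. The last letter has no hole.

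For two such letters $x,y$, consider the tile isomorphisms that send hole to hole and satisfy $g_i\in J(s_i,s'_{\pi(i)})$ on the other arguments. Let $I(x,y)$ be the set of their pairs $(g_0,g_\square)$. If neither letter has a hole, put $g_\square=1$. If exactly one has a hole, the set is empty. This defines a port alphabet, and the definition of $J$ gives

$$J(s,s')=\{g:(g,1)\in I(H(s),H(s'))\}.\tag{3}$$

**Claim 8.** *Given term programs for $t$ and $t'$, one can compute $J(t,t')$ efficiently.*

*Proof.* Merge the programs. By naming subexpressions, we may assume that every equation has one of the forms

$$X=a(X_1,\dots,X_r),\quad X=C[X'],\quad C=a(X_1,\dots,\square,\dots,X_r),\quad C=C'[C''].$$

Here the $X$'s denote terms and the $C$'s contexts. Read the first and third forms as letters and the other two as concatenations. This gives an SLP deriving, for each term variable $X$, a word $u_X$ that describes $X$ along some path. Every nonempty suffix of $u_X$ denotes a subterm, whose size is a weighted length.

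Call a position of $u_X$ a *stop* if it is the last position or the child in its hole is not heavy. After a stop other than the last, the size at least halves, so the integer part of its binary logarithm drops. Binary search finds all positions where that integer drops. Hence the stops, of which there are at most $1+\log_2|X|$, can be listed in polynomial time.

Let $\mathcal S$ consist of the terms $X$ and the subterms beginning just after a stop. This list has polynomial length and contains all children of stops.

Let $s\in\mathcal S$ be given by a suffix of $u_X$. The word $H(s)$ agrees with that suffix before its first stop. The letter at the stop is rewritten with the hole at its heavy child, if there is one. Such a child is the value of an earlier variable $X'$, and the word continues with $H(X')$. Otherwise the word ends. We thus obtain one polynomial-size SLP for all the words $H(s)$. All arguments of letters of $H(s)$ belong to $\mathcal S$ and are smaller than $s$.

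We compute $J(s,s')$ for pairs in $\mathcal S$ of equal size, in order of increasing size. By (3) and Claim 7, it suffices to compute $I(x,y)$ for the letters involved. The sets $J$ for their arguments are already known.

First ignore the wirings. The admissible maps between the sets $\Omega$ of the two tiles then form a coset. A representative, if one exists, is found by comparing propositions and port numbers and matching the arguments within their isomorphism classes. The group is generated by:

- the symmetric groups on side $0$ and on the side of the hole;
- the groups $J(s_i,s_i)$ on the other sides;
- for each pair of isomorphic arguments $s_i,s_j$, the exchange of their sides by one $g\in J(s_i,s_j)$ and its inverse.

Theorem 2 selects the maps that also preserve the wiring. Restricting them to side $0$ and the side of the hole gives $I(x,y)$. ∎

This completes the algorithm. For the converse reduction we represent an arbitrary permutation group by a small HSM. The corresponding representation problem for ordinary graphs was raised by Hoffmann [7].

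**Theorem 3.** *The isomorphism problem for HSMs is polynomial-time Turing equivalent to SI. It can be solved in time $\exp((\log n)^{O(1)})$, where $n$ is the total size of the two HSMs.*

*Proof.* Normalize the inputs, construct the programs of Claim 4, and apply Claims 8 and 3. This is a polynomial-time reduction to SI. Theorem 2 is applied only to sets of $O(w^2)$ points, so all queries have degree polynomial in $w$. Theorem 1 gives the time bound.

Conversely, let $G\le S_d$ and $X,Y\subseteq[d]$ be given, with $d\ge1$. Let $G_i$ be the pointwise stabilizer of $[i]$ in $G$, so that $G_0=G$ and $G_d=\{1\}$. Compute sets $R_i$, each of size at most $d$, such that $G_i$ is the disjoint union of the cosets $rG_{i+1}$ with $r\in R_i$.

We build machines $N_d,\dots,N_0$. Each has exits $z_1,\dots,z_d$ and a separate initial node. In $N_d$ the initial node has an edge to every exit, and $z_a$ is labeled $p_a$. For $i<d$, the machine $N_i$ has a box $b_r$ expanding into $N_{i+1}$ for each $r\in R_i$. It has an edge from the initial node to every box, and the edges

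$$((b_r,z_a),z_{r(a)})\qquad(r\in R_i,\ a\in[d]).$$

All other labels are empty.

The exits of $N_i^F$ are its only states without successors, so automorphisms permute them. We show by downward induction that the induced group is exactly $G_i$. This is clear for $i=d$.

Let $i<d$. Removing the initial state and the exits leaves the copies of the boxes as the weakly connected components. An automorphism inducing $g$ therefore sends the copy of $b_r$ to that of some $b_{r'}$. By induction it induces some $f\in G_{i+1}$ between their exits. The edges force $gr=r'f$, so $g\in G_i$.

Conversely, let $g\in G_i$, and write $gr=r'f_r$ with $r'\in R_i$ and $f_r\in G_{i+1}$. The map $r\mapsto r'$ is a permutation. Send the copy of each $b_r$ to that of $b_{r'}$ by an automorphism of $N_{i+1}^F$ inducing $f_r$. Together with $g$ on the exits, this is an automorphism of $N_i^F$.

Finally, obtain $\mathcal M_X$ by taking $N_0$ as the top-level machine, putting a self-loop on each of its exits, and labeling $z_a$ with a fresh proposition for $a\in X$. Define $\mathcal M_Y$ likewise. All states are reachable. The isomorphisms between the two flat structures are exactly the automorphisms of $N_0^F$ that carry $X$ to $Y$. This is a polynomial-time many-one reduction from SI. ∎

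### Scopes

Eliminating scopes while preserving the flat structure can require exponential space, even for restricted SHSMs [10]. For isomorphism it is enough to preserve how the labels *change* along transitions. In a restricted SHSM these changes do not depend on the enclosing boxes.

**Theorem 4.** *The isomorphism problem for restricted SHSMs is polynomial-time Turing equivalent to SI. For SHSMs of total size $n$, each with at most $\rho$ repeated propositions, it can be solved in time $2^{O(\rho)}\exp((\log n)^{O(1)})$.*

*Proof.* Hardness follows from Theorem 3. For the upper bound, let $\mathcal M$ be restricted and apply steps 1 and 2 of the normalization. For an edge $e$ of $M_j$, let $\delta(e)$ be the symmetric difference of the labels at the two ends of its transition in $\mathcal M_j^F$. In any copy of $\mathcal M_j^F$, the enclosing boxes add the same set to both labels. By the restriction, this set is disjoint from both. Hence the symmetric difference is $\delta(e)$ in every copy.

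Subdivide each edge $e$ by a node labeled $\{\#\}\cup\delta(e)$, and erase all other labels. The result is an HSM. The original label of a reachable state is determined by the initial label and the differences along any path to it. So two restricted SHSMs have isomorphic reachable structures exactly when their initial states have equal labels and the resulting HSMs have isomorphic flat structures. Theorem 3 now applies.

For the second assertion, we apply the copying construction of [17] only to the set $D$ of repeated propositions. Create a machine $M_j^P$ for every $P\subseteq D$. In it, a node $u$ has label $\mathrm{true}(u)\cup P$. A box $b$ has label $\mathrm{true}(b)\setminus D$ and expands into

$$M_{\mathit{expn}(b)}^{\,P\cup(\mathrm{true}(b)\cap D)}.$$

With $M_h^\emptyset$ on top, this is a restricted SHSM with the same flat structure up to renaming. Its size is $2^\rho n^{O(1)}$, but its width is still at most $n$. The algorithm therefore makes $2^{O(\rho)}n^{O(1)}$ steps and queries, and each query has degree $n^{O(1)}$. Theorem 1 gives the bound. ∎

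Without the restriction, a scope can erase a difference between two labels. This lets us evaluate a literal under an assignment stored in the enclosing boxes. We combine it with the standard AND and OR gadgets for tree isomorphism [8]. A related hardness result for nonlinear tree grammars appears in [13].

**Theorem 5.** *The isomorphism problem for SHSMs is PSPACE-complete. Hardness holds even if every machine has at most five vertices and no exit. Unless ETH fails, the problem cannot be solved in time $2^{o(\rho)}\exp((\log n)^{O(1)})$.*

*Proof.* Take a closed prenex quantified Boolean formula in which each variable is quantified once and negations occur only in literals. Use one proposition for each literal, and two markers $m_1,m_2$. From machines $A,B$ we form three machines, each with an unlabeled initial node:

- $[A,B]$ has edges from the initial node to two unlabeled boxes, expanding into $A$ and $B$;
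- $(A,B)$ is the same, with the two edges subdivided by nodes labeled $m_1$ and $m_2$;
- $\ell\cdot A$ has one edge, to a box labeled with the literal $\ell$ and expanding into $A$.

For a set $\sigma$ of literals, write $A\equiv_\sigma B$ if the flat structures become isomorphic when $\sigma$ is added to every label. With respect to $\equiv_\sigma$, the first construction is an unordered pair and the second is an ordered pair. Also,

$$\ell\cdot A\equiv_\sigma\ell\cdot B\iff A\equiv_{\sigma\cup\{\ell\}}B.$$

For each subformula $\psi$ we build machines $A_\psi,B_\psi$ with the following property. If $\sigma$ is the set of true literals of an assignment to the variables quantified outside $\psi$, then $A_\psi\equiv_\sigma B_\psi$ exactly when $\psi$ is true.

For a literal $\ell$, both machines consist of one node with a self-loop. Its label is $\{\ell\}$ in $A_\ell$ and empty in $B_\ell$.

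Given machines $A_1,B_1$ and $A_2,B_2$ for two subformulas, use $(A_1,A_2)$ and $(B_1,B_2)$ for their conjunction. For their disjunction use

$$[(A_1,A_2),(B_1,B_2)]\qquad\text{and}\qquad[(A_1,B_2),(B_1,A_2)].$$

Matching the members in the written order succeeds exactly when $A_2\equiv_\sigma B_2$. Matching them crosswise succeeds exactly when $A_1\equiv_\sigma B_1$.

For $\forall x\,\psi$ and $\exists x\,\psi$, use the conjunction and the disjunction construction, respectively, with

$$A_1=x\cdot A_\psi,\quad B_1=x\cdot B_\psi,\quad A_2=\bar x\cdot A_\psi,\quad B_2=\bar x\cdot B_\psi.$$

The property follows by induction, and each step adds a constant number of machines. Taking $\sigma=\emptyset$ for the whole formula proves PSPACE-hardness.

A 3-CNF satisfiability instance with $m$ variables gives SHSMs of size $m^{O(1)}$ with $\rho\le2m$. The excluded running time would decide it in time $2^{o(m)}$, contradicting ETH.

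For membership in PSPACE, subdivide each transition of the two reachable flat structures by a state labeled $\{\#\}$. Apart from their labels, the results are flat structures of normal HSMs. Claims 2 and 3 therefore apply to their terms. Each state is a sequence of polynomial length, from which its label can be read, and dominance is decidable in polynomial time. By enumerating states, we can compute in polynomial space the tiles, the subterm sizes, and the vertex at any position of a heavy path.

We test $g\in J(s,s')$ through (3), combining Savitch's halving method with recursion on small subtrees, as in [11]. To test a given pair of boundary permutations for two factors of equal length greater than one, split both in the middle and try every permutation there. For two letters, try every tile isomorphism and test the arguments outside the hole recursively.

If the terms have size at most $N$, we reach single letters after $O(\log N)$ halvings. Their arguments are not heavy, so they have at most half the size of the current terms. The recursion thus has depth $O(\log^2N)$, which is polynomial in $n$, and each level stores polynomially many bits. ∎

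## 5 Conclusions

Whether two hierarchical descriptions have the same reachable flat structure can be decided without building that structure. For HSMs and restricted SHSMs, an exponential gain in succinctness raises the complexity of isomorphism only from Graph Isomorphism to String Isomorphism. In particular, the problem is in P if and only if SI is. For general SHSMs it is PSPACE-complete, and the exponential part of the running time can be confined to the number of repeated propositions.

Our algorithm uses reachability and the single entry of each machine, through Claim 1. We make no claim for machines with several entries or for isomorphisms that must also match unreachable states. The reduction from SI uses an unbounded number of exits. We leave open whether, for a fixed number of exits and modules of arbitrary size, the problem for HSMs is equivalent to Graph Isomorphism.

## References

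1. R. Alur, S. Kannan, M. Yannakakis. Communicating hierarchical state machines. ICALP 1999.
2. R. Alur, M. Yannakakis. Model checking of hierarchical state machines. *ACM TOPLAS* 23, 2001.
3. L. Babai. Graph isomorphism in quasipolynomial time. STOC 2016. arXiv:1512.03547.
4. R. Brenguier, S. Göller, O. Sankur. A comparison of succinctly represented finite-state systems. CONCUR 2012.
5. B. Das, P. Scharpfenecker, J. Torán. Succinct encodings of graph isomorphism. ECCC TR15-100, 2015.
6. B. N. Delone, N. P. Dolbilin, M. I. Shtogrin, R. V. Galiulin. A local criterion for regularity of a system of points. *Soviet Math. Dokl.* 17, 1976.
7. C. M. Hoffmann. Subcomplete generalizations of graph isomorphism. *JCSS* 25, 1982.
8. B. Jenner, J. Köbler, P. McKenzie, J. Torán. Completeness results for graph isomorphism. *JCSS* 66, 2003.
9. A. Jeż. Faster fully compressed pattern matching by recompression. *ACM Trans. Algorithms* 11, 2015.
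10. S. La Torre, M. Napoli, M. Parente, G. Parlato. Verification of scope-dependent hierarchical state machines. *Information and Computation* 206, 2008.
11. S. Lindell. A logspace algorithm for tree canonization. STOC 1992.
12. M. Lohrey. Algorithmics on SLP-compressed strings: a survey. *Groups Complexity Cryptology* 4, 2012.
13. M. Lohrey, S. Maneth, F. Peternek. Compressed tree canonization. ICALP 2015. arXiv:1502.04625.
14. M. Lohrey, S. Maneth, M. Schmidt-Schauß. Parameter reduction and automata evaluation for grammar-compressed trees. *JCSS* 78, 2012.
15. E. M. Luks. Permutation groups and polynomial-time computation. In *Groups and Computation*, DIMACS Series 11, 1993.
16. K. Mehlhorn, R. Sundar, C. Uhrig. Maintaining dynamic sequences under equality tests in polylogarithmic time. *Algorithmica* 17, 1997.
17. M. Napoli, M. Parente. Graded CTL model checking for test generation. arXiv:1111.2768, 2011.
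18. D. Neuen. Hypergraph isomorphism for groups with restricted composition factors. arXiv:2002.06997, 2020.
19. W. Plandowski. Testing equivalence of morphisms on context-free languages. ESA 1994.
20. P. Schweitzer, D. Wiebking. A unifying method for the design of algorithms canonizing combinatorial objects. STOC 2019. arXiv:1806.07466.
21. D. Wiebking. Graph isomorphism in quasipolynomial time parameterized by treewidth. ICALP 2020.
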